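\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\avg}{avg}

\title{The Worst-Case Cost of Pooling Many Simultaneous Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that is given many goals at test time typically encodes each goal separately and pools the encodings into a short vector. We determine, up to logarithmic factors, how many pooled bits such an agent needs in the worst case. Consider finite environments with nonnegative additive rewards, and sets of at most $n$ goals out of $N$ possible ones. To come within a factor $\rho$ of the optimal value with probability $3/4$, about $\min\{n/\rho,\,N/\rho^2\}$ pooled bits always suffice. In a simple deterministic driving environment this many are also necessary, for both actors and critics. The lower bound allows arbitrary encoders and heads, and any number of adaptively chosen pooling operations. It therefore covers finite-precision DeepSets of any depth, max pooling, and attention from latent vectors, although not full self-attention. For a single sum-pooling step, as in Multi-ReenGAGE, we also determine the worst-case \emph{expected} return when $N$ is a large enough polynomial in $n$. Up to logarithmic factors, no encoder beats keeping a random subset of the goals and discarding the rest. Our main tool shows that adaptive sums in arbitrary finite abelian groups cannot cheaply find a pairwise independent set hidden among random items.
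\end{abstract}

\section{Introduction}

Goal-conditioned agents are increasingly asked to handle whole sets of objectives. Levine and Feizi \cite{LF} treat the Bellman update as knowledge distillation, and their Multi-ReenGAGE method applies this view to tasks with up to 200 simultaneous sparse goals. Its actor and critic see the goals only through a sum of 20-dimensional encodings. They propose using this ability to give an agent many backup goals at test time. Zero-shot methods such as forward-backward representations \cite{TO} also describe a task by a pooled vector.

This raises a question that comes before the choice of a training loss: \emph{how many goals can a pooled agent make use of?} One baseline is always available. The agent can spend its embedding on an exact record of $k$ randomly chosen goals, plan for those, and collect a fraction of order $k/n$ of the optimal value. A learned encoder should seemingly do much better, because it knows the environment and receives a contribution from every goal. We show that in the worst case it does not. Our contributions are:
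\begin{enumerate}
\item We give a subsampling method which, in every finite environment with nonnegative additive rewards, achieves approximation ratio $\rho$ with probability $3/4$. It uses $O((1+\min\{n/\rho,N/\rho^2\})\log^2N)$ pooled bits (Theorem~\ref{thm:upper}).
\item We prove a lower bound that matches this up to logarithmic factors for all $n$, $N$ and $\rho$ (Theorem~\ref{thm:lower}). It holds in a deterministic environment, even if each pooling operation depends on all earlier ones. It exceeds the bound available from multiparty set disjointness by a factor of about $\rho$.
\item We show that, for one sum-pooling step of $K$ bits, the worst-case fraction of the optimal expected return is $\min\{1,K/n\}$ up to logarithmic factors. Here $N$ is a large enough polynomial in $n$, and $K$ is at least a constant times $\log n$ (Theorem~\ref{thm:mean}).
\end{enumerate}
The lower bounds concern what an architecture can represent, so they apply however it is trained.

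\section{Preliminaries and Notation}

We consider environments with finitely many states and actions, a fixed initial state, and either a finite horizon or a discount $\gamma<1$. There is a universe $U$ of at most $N$ \emph{items}. A goal set is a subset $g\subseteq U$ with $|g|\le n$, where $2\le n\le N$. As in \cite{LF}, the goals do not affect the dynamics, and the reward is
\[
R(s',g)=\sum_{u\in g}R_{\rm item}(s',u),\qquad R_{\rm item}\ge0 .
\]
For a policy $\pi$, let $d^\pi_u$ be its expected return from item $u$. Policies may be randomized and history-dependent, so the vectors $d^\pi$ form a compact convex set. We write
\[
J(\pi,g)=\sum_{u\in g}d^\pi_u,\qquad V(g)=\max_\pi J(\pi,g).
\]
We identify sets with their indicator vectors in $\Z^U$, and write $\avg_u$ for the uniform average over $U$. Logarithms are in base 2, and all implied constants are absolute.

The Multi-ReenGAGE critic has the DeepSets \cite{Zaheer} form
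\begin{equation}\label{eq:deepsets}
Q(s,a,g)=Q^{\rm head}\Big(s,a,\sum_{u\in g}Q^{\rm encoder}(s,u)\Big),
\end{equation}
and its actor shares the encoder. We study a more general model. A \emph{pooling query} consists of a finite abelian group $G$ and a map $\phi:U\to G$. It returns $\sum_{u\in g}\phi(u)$ and costs $\log|G|$ bits. A \emph{$K$-bit pooled computation} accesses $g$ only through queries of total cost at most $K$. It knows the environment, may use random coins and unlimited computation, and may choose each query after seeing the earlier answers.

We call such a computation
\begin{itemize}
\item a \emph{$\rho$-approximate actor} if, for every $g$, with probability at least $3/4$ it outputs a policy $\pi$ with $J(\pi,g)\ge V(g)/\rho$;
\item a \emph{$\rho$-approximate critic} if, for every $g$, with probability at least $3/4$ it outputs a number in $[V(g)/\rho,\,V(g)]$.
\end{itemize}

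To relate this model to networks, suppose that features have $b$-bit fixed-point precision and are summed exactly. Summing one feature costs $O(b+\log n)$ bits. Maximizing it takes $b$ counting queries, by binary search. Attention from a latent vector consists of a maximum and some sums. In deeper layers, the features of an item are functions of that item and of values already pooled, which the model allows. Thus deep DeepSets, max-pooling networks, and Set Transformers built from inducing points \cite{Lee} are pooled computations. If they pool $w$ scalars in total, then $K=O(wb\log n)$.

\section{Proposed Method}

Uniform subsampling is wasteful when $g$ fills much of the universe, because a policy that ignores $g$ may then already do well. We combine the two ideas. Let $\bar\pi$ maximize
\[
\sum_{u:\,V(\{u\})>0}\log d^\pi_u,
\]
and put $\bar d=d^{\bar\pi}$. This policy does not depend on $g$.

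Given any ordered subset of $U$, we can \emph{read} its first member that lies in $g$ by binary search. This takes $O(\log N)$ counting queries, and so $O(\log^2N)$ bits. If $\rho\le64$, our method reads all of $g$. Otherwise, it sets $p=64/\rho$ and $k=\lceil8p\min\{n,4N/\rho\}\rceil$, and proceeds as follows.
\begin{enumerate}
\item Read a goal with the largest single-goal value $V(\{u\})$.
\item Mark each item of $U$ independently with probability $p$. Read up to $k$ marked goals, in decreasing order of $\bar d_u$. Let $g'$ be the set of all goals read so far.
\item Compute an estimate $\hat J\in[J(\bar\pi,g)/2,\,J(\bar\pi,g)]$ by pooling rounded values of $\bar d$.
\item Output the value $\max\{V(g'),\hat J\}$. Output an optimal policy for $g'$ if $V(g')\ge\hat J$, and $\bar\pi$ otherwise.
\end{enumerate}

\begin{theorem}\label{thm:upper}
In every environment of the form above, and for every $\rho\ge1$, this method is both a $\rho$-approximate actor and a $\rho$-approximate critic, with
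\[
K=O\Big(\Big(1+\min\Big\{\frac n\rho,\frac N{\rho^2}\Big\}\Big)\log^2N\Big).
\]
\end{theorem}

All proofs appear in the appendix.

\section{Theoretical Properties}

\subsection{A Matching Lower Bound}

Our hard environment, \textbf{LineSeek}, is a discrete relative of the DriveSeek task of \cite{LF}. A vehicle chooses a lane and a heading, and then drives straight across a field that wraps around. For a prime $q$ and an even $t$ with $2\le t\le q$:
\begin{itemize}
\item The items are the positions $U=\{0,\dots,t-1\}\times\Z_q$.
\item The first action is a pair $(\alpha,\beta)\in\Z_q^2$. Later actions have no effect.
\item The vehicle visits $(c,\alpha+\beta c)$ for $c=0,\dots,t-1$. We call this set of positions its \emph{route}.
\item It receives reward 1 at each position that belongs to $g$, without discounting.
\end{itemize}
Thus $V(g)$ is the largest number of goals on one route.

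\begin{theorem}\label{thm:lower}
For all $2\le n\le N$ and $\rho\ge1$, there is a deterministic environment with at most $N$ items in which every $\rho$-approximate pooled actor, and every $\rho$-approximate pooled critic, has
\[
K+1=\Omega\Big(\min\Big\{\frac n{\rho\log N},\frac N{\rho^2\log^2N}\Big\}\Big).
\]
If $N\ge2n^3$, the bound can be improved to $K+1=\Omega(n/\rho)$. Except when the bound is trivial, the environment is an instance of LineSeek.
\end{theorem}

The large action set is not essential. The agent could instead spell out $(\alpha,\beta)$ in $2\lceil\log q\rceil$ binary actions, pooling again with a new encoder before each one. The dynamics are deterministic, so it is still a pooled actor. Only the bits pooled before its route is fixed count toward $K$.

\begin{corollary}\label{cor:width}
For $n\ge2$ and $1\le\rho\le n$, there is a deterministic environment with $O(n^3)$ items and two actions in which the following hold.
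\begin{enumerate}
\item[(a)] A $\rho$-approximate actor that pools $w$ features of $b$ bits at each time step, by sums or maxima, has $w=\Omega(n/(\rho b\log^2n))$.
\item[(b)] Let $\phi:U\to[-1,1]^w$, and let $f$ be $\Lambda$-Lipschitz in the $\ell_\infty$ norm, with $\Lambda\ge1$. If $f(\sum_{u\in g}\phi(u))\in[V(g)/\rho,V(g)]$ for all $g$ in exact real arithmetic, then $w=\Omega(n/(\rho\log(n\Lambda)))$.
\end{enumerate}
\end{corollary}

\subsection{Hiding a Route from Adaptive Pooling}

To prove Theorem~\ref{thm:lower}, we hide one complete route among randomly placed goals. The route has a description of only $2\log q$ bits, so the size of the embedding is not by itself an obstacle. The obstacle is that the embedding is built from sums.

Call a random $t$-subset $v\subseteq U$ \emph{spread} if every $\theta:U\to\R$ satisfies
\[
\E\sum_{u\in v}\theta(u)=t\avg_u\theta(u),\qquad
\mathrm{Var}\sum_{u\in v}\theta(u)\le t\avg_u\theta(u)^2 .
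\]
A uniformly random $t$-subset is spread. So is a uniformly random route, because its rows in different columns are uniform and pairwise independent.

A deterministic pooled computation is a decision tree, and we let it stop at any sequence of answers that no goal set produces. It can then be run on any $x\in\Z^U$, by answering each query with $\sum_ux_u\phi(u)$.

\begin{theorem}\label{thm:hide}
Let $M=|U|$ be even, and let $1\le t\le m\le M/8$. Let $Z$ be a uniformly random subset of $U$ of size $i+j$, where $i$ and $j$ are independent and uniform on $\{m+1,\dots,2m\}$. Fix a deterministic $K$-bit pooled computation, and let $P_x$ be the law of the leaf it reaches on input $Z+x$. If $v$ is a spread $t$-subset, then for any sets of leaves $E_v$,
\[
\E_vP_v(E_v)\le2\,\E_vP_0(E_v)+O\Big(\frac{t(K+1)}m+\frac{tm}M\Big).
\]
\end{theorem}

The proof divides the background goals between two independent halves. Moving an item from one half to the other changes none of the answers, and therefore none of the queries. These moves consequently act as commuting permutations, even though the computation is adaptive. Each move has a small effect, by an entropy bound. After the moves are diagonalized, pairwise independence makes their effects add in squares. This is why the error is linear in $t$ and not quadratic.

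\subsection{Expected Return}

The results above concern success with constant probability. An agent could still earn much of its expected return from rare successes. For the architecture in Equation~\eqref{eq:deepsets}, which makes one query per decision, this does not change the answer.

\begin{theorem}\label{thm:mean}
Let $n\ge2$ and $K\ge0$.
\begin{enumerate}
\item[(a)] In every environment of the form above, and for every integer $1\le k\le n$, one randomized query of $O(k\log N)$ bits suffices for expected return at least $kV(g)/(2n)$, for every $g$.
\item[(b)] There are a deterministic environment and a distribution on sets of at most $n$ goals with the following property. Any agent whose first action depends on $g$ only through one $K$-bit query has expected return
\[
O\big((K+1)\log^4n\,/\,n\big)\cdot\E V(g).
\]
The environment has $O(n^4)$ items, and $n^{O(\log n)}$ states and actions.
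\item[(c)] There are a LineSeek instance with $O(n^3)$ items and a distribution on sets of at most $n$ goals on which every adaptive $K$-bit pooled actor has expected return $O(\sqrt{(K+1)/n})\cdot\E V(g)$.
\end{enumerate}
\end{theorem}

\section{Related Works}

Several works study the width needed by pooled networks. Wagstaff et al.\ \cite{Wagstaff} show that universality of DeepSets with continuous components requires a latent dimension at least as large as the set. Syed, Nambiar and Siegel \cite{SNS} prove dimension lower bounds for DeepSets and Janossy pooling. Zweig and Bruna \cite{ZB} and Zhang et al.\ \cite{Zhang} separate DeepSets from relational architectures, the latter in multi-agent reinforcement learning. These results concern universality or accurate approximation. To our knowledge, the trade-off between pooled bits and the achievable fraction of a multi-goal value has not been determined before.

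The closest earlier bounds come from streaming. The optimal lower bound for multiparty set disjointness \cite{BJKS,Gronemeier,Jayram}, applied to an environment with disjoint routes, gives $K=\Omega(\min\{n/\rho^2,N/\rho^3\})$ for critics. In particular, it already shows that a constant ratio needs $\Omega(n)$ bits. Such environments cannot give Theorem~\ref{thm:lower}. Their value is the $\ell_\infty$ norm of an $n$-sparse vector of route counts, which can be sketched in about $n/\rho^2$ bits (see \cite{SS}). Lower bounds for adaptive real measurements \cite{PW} rely on Gaussian noise, and Gaussian lower bounds have been lifted to integer sketches \cite{Lifting}. Our inputs are sparse indicator vectors, and our groups are arbitrary.

Our proofs borrow several ideas. The use of Hellinger distance together with information bounds follows Bar-Yossef et al.\ \cite{BJKS}, and Lemma~\ref{lem:transfer} resembles their cut-and-paste lemma. Passing from a sketch to a linear map into Hilbert space is in the spirit of Andoni, Krauthgamer and Razenshteyn \cite{AKR}. Chakrabarti and Wirth \cite{CW} use curves over finite fields in streaming lower bounds for set cover. The step we believe to be new is the group action obtained by moving items between the two halves of the input, which handles adaptivity.

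On the side of upper bounds, the policy $\bar\pi$ is an optimal design in the sense of Kiefer and Wolfowitz \cite{KW}. A similar policy is used for reward-agnostic exploration in \cite{LYCF}. The function $V$ is fractionally subadditive, and the endpoint $\rho\approx\sqrt N$ of Theorem~\ref{thm:upper} parallels known $\sqrt N$-type approximations of set functions \cite{Goemans,Bad}. Theorem~\ref{thm:mean}(a) uses the standard recovery of a small set from its power sums \cite{EG}.

\section{Limitations and Conclusion}

Our lower bounds are worst-case and asymptotic. They do not conflict with the experiments of \cite{LF}, and pooling can beat subsampling in particular environments. Some restriction on precision or regularity is necessary, since one exact real number can encode any goal set. The bounds do not restrict full self-attention, and they do not cover encoders that depend on the order of the goals. The upper bounds count pooled bits, and not the size of the head. For the expected return of adaptive agents, a gap remains between the fractions $K/n$ and $\sqrt{K/n}$.

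Within these limits, the cost of pooling is determined up to logarithmic factors. When the universe of goals is large, the best worst-case guarantee available from a pooled embedding is essentially that of storing a sample of the goals.

\appendix
\section{Proofs}

\subsection{Theorem \ref{thm:upper} (Upper bound)}

If $\rho\le64$, reading all goals costs $O(n\log^2N)$ bits, which is within the bound because $n\le N$. Assume now that $\rho>64$.

For step 3, read a goal with the largest $\bar d_u$, and call this value $\Delta$. If $g$ is empty or $\Delta=0$, put $\hat J=0$. Otherwise, pool the integers $\lfloor2n\min\{\bar d_u,\Delta\}/\Delta\rfloor$ and multiply the sum by $\Delta/(2n)$. This query costs $O(\log n)$ bits, and rounding loses at most $\Delta/2\le J(\bar\pi,g)/2$. The method therefore costs $O((k+1)\log^2N)$ bits, as claimed.

Rewards are nonnegative, so the output value $\hat V$ and policy $\pi$ always satisfy $\hat V\le J(\pi,g)\le V(g)$. Write $V=V(g)$, and assume $V>0$. It remains to show that $\hat V\ge V/\rho$ with probability at least $3/4$. This is immediate if $J(\bar\pi,g)\ge2V/\rho$, or if some $u\in g$ has $V(\{u\})\ge V/\rho$. Suppose that neither holds.

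Let $d^*$ be the vector of an optimal policy for $g$, so that $d^*_u<V/\rho$ for all $u\in g$. Let
\[
I=\{u\in g:\bar d_u\ge V/(2N)\}.
\]
Since $J(\bar\pi,g)<2V/\rho$, we have $|I|\le\min\{n,4N/\rho\}$.

By convexity, $\bar d_u>0$ whenever $V(\{u\})>0$, and all other items have $d^*_u=0$. First-order optimality of $\bar d$ in the direction $d^*-\bar d$ gives $\sum_{u:\bar d_u>0}d^*_u/\bar d_u\le N$. Hence
\[
\sum_{u\in g\setminus I}d^*_u\le\frac V2,\qquad\text{and so}\qquad\sum_{u\in I}d^*_u\ge\frac V2 .
\]

Let $W$ be the sum of $d_u^*$ over the marked members of $I$. Then $\E W\ge32V/\rho$ and $\mathrm{Var}\,W\le(V/\rho)\E W$. By Chebyshev's inequality, $W\ge\E W/2$ except with probability at most $1/8$. By Markov's inequality, at most $k$ members of $I$ are marked, except with probability at most $1/8$. These come first in the order used in step 2. So, with probability at least $3/4$, all of them are read and $V(g')\ge W\ge V/\rho$. \qed

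\subsection{Theorem \ref{thm:lower} (Lower bound)}

This proof uses Theorem~\ref{thm:hide}, which is proved independently below.

\subsubsection*{Problem setting}

Let $\delta>0$ be a small absolute constant, and choose:
\begin{itemize}
\item $\lambda=4$ if $N\ge2n^3$, and $\lambda=\lceil2\log N\rceil$ otherwise;
\item $t$, the least even integer greater than $\rho(\lambda+2)$;
\item a prime $q\in[N/(2t),N/t]$, and $M=tq$;
\item $m=\lfloor\min\{n/5,\delta q\}\rfloor$.
\end{itemize}
Both bounds follow from $K+1=\Omega(\min\{n/t,N/t^2\})$. Since $K+1\ge1$, this is trivial if $N<2t$ or $\delta m<t$. Otherwise $q$ exists, $t\le m\le q$, and $m\le M/8$. It then suffices to prove $K+1\ge\delta m/t$ in LineSeek with these parameters.

\subsubsection*{Analysis}

Suppose that $K+1<\delta m/t$. Let $Z$ be as in Theorem~\ref{thm:hide}, and let $v$ be an independent uniform route. The error term in that theorem is then $O(\delta)$.

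Since $|Z|\le4m$, a union bound gives
\begin{equation}\label{eq:background}
\Pr[Z\cap v\ne\emptyset]\le\frac{4m}q,\qquad
\Pr[\text{some route has more than $\lambda$ items of $Z$}]\le q^2\Big(\frac{4m}q\Big)^{\lambda+1}.
\end{equation}
We claim that $q^2(4m/q)^\lambda\le1$. If $\lambda=\lceil2\log N\rceil$, this follows from $4m/q\le1/2$. If $N\ge2n^3$, then $t\le n$ gives $q\ge n^2$, so $4m/q\le q^{-1/2}$ and the claim again holds. Both probabilities in \eqref{eq:background} are therefore at most $4\delta$.

Outside these two events, $Z+v$ is a set of at most $n$ goals, $V(Z+v)=t$, and $V(Z)\le\lambda$. Distinct routes share at most one item, so every route other than $v$ contains at most $\lambda+1$ items of $Z+v$. In what follows, we apply Theorem~\ref{thm:hide} for each value of the computation's coins and then average.

\emph{Actors.} Let $E_v$ be the set of leaves whose policy chooses route $v$ with probability at least $1/t$. Outside the two bad events, any other policy has return at most $\lambda+2<t/\rho$. Hence $\E P_v(E_v)\ge3/4-8\delta$. Each leaf belongs to at most $t$ of the sets $E_v$, so $\E P_0(E_v)\le t/q^2\le\delta$. Theorem~\ref{thm:hide} now gives $3/4\le O(\delta)$, which is false for small $\delta$.

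\emph{Critics.} Let $E$ be the set of leaves whose output exceeds $\lambda$. Since $t/\rho>\lambda$, we have $\E P_v(E)\ge3/4-8\delta$, whereas $\E P_0(E)\le1/4+4\delta$. Theorem~\ref{thm:hide} gives $3/4\le1/2+O(\delta)$, which is again false. \qed

\subsection{Corollary \ref{cor:width} (Network width)}

We may assume that $n/\rho$ exceeds a large constant. Use the binary-action version of the LineSeek instance for $N=2n^3$ and ratio $3\rho$.

In (a), the route is fixed after $O(\log n)$ steps. So $K=O(wb\log^2n)$, and Theorem~\ref{thm:lower} applies.

In (b), round the entries of $\phi$ to multiples of $1/(2n\rho\Lambda)$. The output changes by at most $1/(2\rho)$. For nonempty $g$ we have $V(g)\ge1$, so this change is at most half of the original output. Two thirds of the new output therefore lies in $[V(g)/(3\rho),V(g)]$. One counting query detects the empty set. We obtain a $3\rho$-approximate critic with $K=O(w\log(n\Lambda))$, and Theorem~\ref{thm:lower} applies. \qed

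\subsection{Theorem \ref{thm:hide} (Hiding a spread set)}

\subsubsection*{Problem setting}

\begin{itemize}
\item Split $U$ uniformly at random into halves $A$ and $B$.
\item Let $X$ be a uniform $i$-subset of $A$, and let $Y$ be a uniform $j$-subset of $B$, with $i,j$ as in the theorem. Given $A$, the sets $X$ and $Y$ are independent. Unconditionally, $X+Y$ has the law of $Z$.
\item Put $\eta=(K+1)/m+m/M$.
\item For random variables with laws $P$ and $P'$, let $h=\|\sqrt P-\sqrt{P'}\|_2$ be their Hellinger distance.
\end{itemize}
We use the standard facts that $h$ is a metric, that $h^2$ is jointly convex, that $h^2/2\le\mathrm{TV}\le h$, and that $h^2\le\mathrm{KL}$. Entropies and divergences are in nats.

\subsubsection*{Analysis}

We first show that a short summary changes little when a few random items are inserted.

\begin{lemma}\label{lem:insert}
Let $F:\Z^U\times\Z^U\to\Omega$ be any map, with $|\Omega|\le4^K$. Let $z$ be an independent uniform $s$-subset of $U$, where $1\le s\le m$. With laws taken conditionally on $(A,z)$,
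\[
\E_{A,z}\,h^2\big(F(X+z,Y),F(X,Y)\big)=O(s\eta).
\]
The same bound holds with $F(X,Y+z)$ in place of $F(X+z,Y)$.
\end{lemma}

\begin{proof}
The second statement follows from the first by symmetry. Put $A'=A\cup z$, and consider the following uniformly random sets:
\begin{itemize}
\item $X^\circ$, an $i$-subset of $A'\setminus z$;
\item $X'$, an $i$-subset of $A'$;
\item $X''$, an $(i+s)$-subset of $A'$;
\item $Y^\circ$, a $j$-subset of $U\setminus A'$, independent of the other three given $(A,z)$.
\end{itemize}
Given $i$, conditioning either $X$ or $X'$ to avoid $z$ gives the law of $X^\circ$. Each of them meets $z$ with probability at most $4ms/M$. The sets $Y$ and $Y^\circ$ are related in the same way. The sets $X'$ and $X''$ differ only in the laws of their sizes, which have total variation distance $s/m$. All of these distances are $O(s\eta)$. By the triangle inequality, it is therefore enough to bound
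\begin{equation}\label{eq:insert}
\E_{A,z}\,h^2\big(F(X^\circ+z,Y^\circ),F(X'',Y^\circ)\big).
\end{equation}

By convexity we may also condition on $i$. The first law in \eqref{eq:insert} then depends only on $(A',z)$, and the second only on $A'$. Given $A'$, the set $z$ is a uniform $s$-subset of $A'$, by symmetry. So the second law is the average of the first over $z$. Since $h^2\le\mathrm{KL}$, it suffices to bound the mutual information between $z$ and $\xi=F(X^\circ+z,Y^\circ)$ for fixed $A'$ and $i$.

Let $\ell=i+s$, and draw $u_1,\dots,u_\ell$ from $A'$ without replacement. Take $z=\{u_1,\dots,u_s\}$, and let $X^\circ$ consist of the remaining draws. The sequence is exchangeable given $\xi$, so its successive conditional entropies given $\xi$ are nonincreasing. Thus
\[
H(u_1,\dots,u_s\mid\xi)\ge\frac s\ell H(u_1,\dots,u_\ell\mid\xi)
\ge s\ln(|A'|-\ell)-\frac s\ell\ln|\Omega| .
\]
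We also have $H(u_1,\dots,u_s)\le s\ln|A'|$ and $\ell/|A'|\le6m/M\le3/4$. The mutual information is therefore at most $12sm/M+sK\ln4/m=O(s\eta)$.
\end{proof}

The next lemma bounds the effect of commuting shifts by a linear map. We write $T_u$ and $\Theta u$ when the argument is the singleton $\{u\}$.

\begin{lemma}\label{lem:linear}
Let $x\mapsto T_x$ be a finite-dimensional unitary representation of $\Z^U$, and let $\psi$ be a vector. There is a linear map $\Theta$ from $\Z^U$ to a Euclidean space such that, for all $x,y\in\Z^U$ and $u\in U$,
\[
\|T_x\psi-T_y\psi\|\le\|\Theta x-\Theta y\|,\qquad
\|\Theta u\|\le2\|T_u\psi-\psi\|.
\]
\end{lemma}

\begin{proof}
The operators commute, so they have a common orthonormal eigenbasis $(e_k)$. Write $T_ue_k=e^{\mathrm i\theta_k(u)}e_k$, with $\theta_k(u)\in(-\pi,\pi]$. Define
\[
(\Theta x)_k=|\langle\psi,e_k\rangle|\sum_ux_u\theta_k(u).
\]
The first inequality follows from $|e^{\mathrm ia}-e^{\mathrm ib}|\le|a-b|$. The second follows from $|a|\le2|e^{\mathrm ia}-1|$ for $|a|\le\pi$.
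\end{proof}

We now build such a representation from the adaptive computation. For a leaf $L$, let $G_L$ be the product of the groups queried along its path. Let $\Phi_L:\Z^U\to G_L$ be the corresponding homomorphism, and let $a_L\in G_L$ be the sequence of answers along the path. An input $x$ reaches $L$ exactly when $\Phi_Lx=a_L$.

We have $|G_L|\le2^K$. Answering every query uniformly at random shows that $\sum_L1/|G_L|=1$, so there are at most $2^K$ leaves. Hence
\[
\Omega=\{(L,w):w\in G_L\}
\]
has at most $4^K$ elements. The group $\Z^U$ acts on $\Omega$ by $z\cdot(L,w)=(L,w+\Phi_Lz)$. Let $T_z$ be the associated permutation operator on $\mathbb C^\Omega$.

Define $F(x,y)=(L,\Phi_Lx)$, where $L$ is the leaf reached by $x+y$. Then
\begin{equation}\label{eq:move}
F(x+z,y)=z\cdot F(x,y+z).
\end{equation}
Let $\psi$ be the square root of the law of $F(X,Y)$ given $A$. By \eqref{eq:move} and unitarity,
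\[
\|T_z\psi-\psi\|\le h\big(F(X,Y),F(X,Y+z)\big)+h\big(F(X+z,Y),F(X,Y)\big).
\]
For a uniform $s$-subset $z$, Lemma~\ref{lem:insert} therefore gives
\begin{equation}\label{eq:uniform}
\E_{A,z}\|T_z\psi-\psi\|^2=O(s\eta).
\end{equation}

For each $A$, take $\Theta$ from Lemma~\ref{lem:linear}. Let $z$ be a uniform $t$-subset, with $v$, $z$ and $A$ independent. Both $v$ and $z$ are spread. Applying this property to each coordinate of $\Theta$ gives
\[
\E_{v,z}\|T_v\psi-T_z\psi\|^2\le2t\avg_u\|\Theta u\|^2\le8t\avg_u\|T_u\psi-\psi\|^2 .
\]
Combining this with \eqref{eq:uniform} for $s=1$ and $s=t$, we obtain
\begin{equation}\label{eq:spread}
\E_{A,v}\|T_v\psi-\psi\|^2=O(t\eta).
\end{equation}

It remains to pass from moving $v$ between the halves to inserting it. Let $P^A_x$ be the law of the leaf reached by $X+Y+x$, given $A$.

\begin{lemma}\label{lem:transfer}
For every $A$, every $v\in\Z^U$ and every set of leaves $E$,
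\[
P^A_v(E)\le2P^A_0(E)+\|T_v\psi-\psi\|^2 .
\]
\end{lemma}

\begin{proof}
Fix a leaf $L$, and write $a=a_L$ and $\bar v=\Phi_Lv$. Let $f$ and $f'$ be the laws of $\Phi_LX$ and $\Phi_LY$ given $A$. By independence, $\psi(L,w)^2=f(w)f'(a-w)$. The contribution of $L$ to $\langle T_v\psi,\psi\rangle$ is thus
\[
\kappa_L=\sum_{w\in G_L}\sqrt{f(w)\,f'(a-w)\,f(w-\bar v)\,f'(a-w+\bar v)} .
\]
We apply Cauchy--Schwarz in two ways. Pairing the first two factors, and the last two, gives $\kappa_L\le P^A_0(L)$. Pairing the middle two factors, and the outer two, gives
\[
\kappa_L\le\sqrt{P^A_v(L)P^A_{-v}(L)}\le\tfrac12\big(P^A_v(L)+P^A_{-v}(L)\big).
\]
Here $P^A_{-v}$ is a probability distribution, because the tree is defined on all of $\Z^U$. Use the first bound for $L\in E$, and the second for $L\notin E$. This gives
\[
1-\tfrac12\|T_v\psi-\psi\|^2=\sum_L\kappa_L\le P^A_0(E)+1-\tfrac12P^A_v(E).\qedhere
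\]
\end{proof}

Apply Lemma~\ref{lem:transfer} with $E=E_v$, average over $A$ and $v$, and use \eqref{eq:spread}. This proves Theorem~\ref{thm:hide}. \qed

\subsection{Theorem \ref{thm:mean} (Expected return)}

\subsubsection*{Part (a)}

Label the items by distinct nonzero elements of $\Z_P$, for a prime $P\in(2N,4N]$. Mark each item independently with probability $k/n$. Pool the vectors $(1,u,\dots,u^{2k})$ over the marked goals, at a cost of $O(k\log N)$ bits. The first coordinate gives their number. If there are at most $2k$, Newton's identities recover them, and the agent plans optimally for them. Otherwise it acts arbitrarily.

Given that a particular goal is marked, the probability that at least $2k$ others are marked is at most $1/2$, by Markov's inequality. So each goal is recovered with probability at least $k/(2n)$. Comparing with an optimal policy for $g$ gives the claim.

\subsubsection*{Part (b): problem setting}

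We may assume that $n$ is large. Let $\delta$ be a small absolute constant, and choose:
\begin{itemize}
\item $r=2\lceil\log n\rceil$ and $m=\lfloor n/(3r)\rfloor$;
\item $t$, the largest even integer that is at most $\delta m/(r^2(K+1))$;
\item a prime $q\in[n^3,2n^3]$, and $M=tq$.
\end{itemize}
If $t<2r$, then $(K+1)r^4/n=\Omega(1)$ and the claim is trivial. So assume $t\ge2r$.

Modify LineSeek so that the first action selects a polynomial over $\Z_q$ of degree less than $2r$, whose graph is the route. There are $q^{2r}$ routes, and distinct routes share fewer than $2r$ items. The rows of a uniform route $v$ are $2r$-wise independent.

Let $Z=X_1+\dots+X_r$, where the $X_k$ are independent uniform subsets of $U$, each with size uniform on $\{m+1,\dots,2m\}$. The goal set is $Z+v$, conditioned on $X_1,\dots,X_r,v$ being disjoint. It has at most $n$ items and optimal value $t$. Disjointness fails with probability $O(n^2/q)=O(1/n)$.

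\subsubsection*{Part (b): analysis}

Given that the $X_k$ are disjoint, $Z$ is uniform among the sets of its size. As in \eqref{eq:background}, some route then contains $6r$ items of $Z$ with probability at most $q^{2r}(n/q)^{6r}=O(1/n)$. Outside this event, every route other than $v$ earns at most $8r$.

We show that, on the unconditioned input $Z+v$, the agent chooses $v$ with probability $O(1/n)$. Its expected fraction of the optimum is then at most
\[
8r/t+O(1/n)=O(r^4(K+1)/n),
\]
as required.

Fix the agent's coins, and let $\Phi:\Z^U\to G$ be its query. Let $f$ be the law of $\Phi X_1$, let $\psi=\sqrt f$, and let $T_x$ be translation by $\Phi x$. Apply Lemma~\ref{lem:insert} with $F(x,y)=\Phi x$, and average over $A$ using convexity. For a uniform $s$-subset $z$ with $s\le m$, this gives $\E\|T_z\psi-\psi\|^2=O(s\eta)$. Here $t\eta=O(\delta/r^2)$. The map $\Theta$ of Lemma~\ref{lem:linear} therefore satisfies
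\[
t\avg_u\|\Theta u\|^2=O(\delta/r^2).
\]

\emph{Step 1: few items of $v$ are heavy.} Call $u$ \emph{heavy} if $\|\Theta u\|>\delta^{1/4}/r$. For a set $x$, write $x^\bullet$ for its heavy part and $x^\circ$ for the rest. By Markov's inequality, a spread $t$-subset contains $O(\sqrt\delta)$ heavy items in expectation. By $r$-wise independence,
\[
\Pr[|v^\bullet|\ge r]\le(\E|v^\bullet|)^r/r!\le2^{-r}.
\]

\emph{Step 2: the other items have little effect on one block.} We use the following moment bound \cite[Theorem 4.1]{Pinelis}. If $\xi_c$ are independent centered vectors in a Hilbert space with $\|\xi_c\|\le\beta$, then for $r\ge2$,
\[
\Big(\E\Big\|\sum_c\xi_c\Big\|^r\Big)^{1/r}
=O\Big(\Big(r\sum_c\E\|\xi_c\|^2\Big)^{1/2}+r\beta\Big).
\]
For even $r$, the $r$th moment expands into terms that each involve at most $r$ of the vectors. So $r$-wise independence is enough.

Let $\mu=\E\Theta v^\circ$, and apply this bound to the centered contributions of the columns to $\Theta v^\circ$. The right-hand side is $O(\delta^{1/4})$. For small $\delta$, Markov's inequality gives $\|\Theta v^\circ-\mu\|\le1/8$, except with probability at most $2^{-r}$.

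A uniform $t$-subset $z$ also has $\E\Theta z^\circ=\mu$. The quantities $|z^\bullet|$, $\|\Theta z^\circ-\mu\|^2$ and $\|T_z\psi-\psi\|^2$ all have expectation $O(\sqrt\delta)$. So some $z$ has no heavy items and satisfies $\|\Theta z-\mu\|\le1/8$ and $\|T_z\psi-\psi\|\le1/4$. Comparing $v^\circ$ with this $z$, we find that, except with probability at most $2\cdot2^{-r}$,
\begin{equation}\label{eq:good}
|v^\bullet|<r\qquad\text{and}\qquad\|T_{v^\circ}\psi-\psi\|\le\tfrac12 .
\end{equation}

\emph{Step 3: some block absorbs these items.} Fix $v$ satisfying \eqref{eq:good}, and put $w=\Phi v^\circ$. Write $f=f_1+f_2$, where $f_1(y)=\min\{f(y),f(y+w)\}$. Since $\mathrm{TV}\le h$, the mass of $f_2$ is at most $1/2$. The translate of $f_1$ by $w$ is pointwise at most $f$. The law of $\Phi Z$ is
\[
f^{*r}=\sum_{k=1}^rf_2^{*(k-1)}*f_1*f^{*(r-k)}+f_2^{*r}.
\]
After translation by $w$, each term in the sum is pointwise at most $f^{*r}$, and the last term has mass at most $2^{-r}$. Let $E_v\subseteq G$ be the set of answers on which the agent chooses $v$. It follows that
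\[
\Pr_Z[\Phi(Z+v)\in E_v]\le r\Pr_Z[\Phi(Z+v^\bullet)\in E_v]+2^{-r}.
\]

Under \eqref{eq:good}, the set $v^\bullet$ takes at most $(M+1)^r\le(nq)^r$ values. The sets $E_v$ are disjoint. So the probabilities on the right, summed over all routes with a given heavy part, total at most 1. Averaging over the $q^{2r}$ routes, the agent chooses $v$ with probability at most
\[
r(n/q)^r+3\cdot2^{-r}=O(1/n).
\]

\subsubsection*{Part (c)}

We may assume that $K+1\le n/100$. Use LineSeek with a prime $q\in[n^2,2n^2]$, and with $t$ the least even integer that is at least $\sqrt{n/(K+1)}$. Let $m=\lfloor n/5\rfloor$, let $Z$ be as in Theorem~\ref{thm:hide}, and let $v$ be a uniform route. The goal set is $Z+v$, conditioned on $Z\cap v=\emptyset$. With $\lambda=6$, both events in \eqref{eq:background} have probability $O(1/n)$.

Fix the coins of the agent and of its policy, and let $E_v$ be the set of leaves at which it chooses $v$. These sets are disjoint. By Theorem~\ref{thm:hide}, the agent chooses the hidden route with probability at most
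\[
2/q^2+O\big(t(K+1)/n+m/q\big)=O(1/t).
\]
Outside the two bad events, every other route earns at most 7. The expected return is therefore $O(1)$, while the optimal value is $t$. \qed

\end{document}
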